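# A sharp computational limit on active influence in dynamical models of structural balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model $\dot X=X^2$ of structural balance, one agent can impose any pair of factions by perturbing its own friendliness levels once. Summers and Shames, who proved this, gave a closed-form perturbation and used its Euclidean size as a centrality index. We determine how much of this cost an efficient algorithm can be relied on to save. For $n$ agents with levels in $[-1,1]$ and largest eigenvalue $\lambda_1\gg\sqrt n$, the index is asymptotic to $\lambda_1$, and an explicit rule lowers the cost to $(\sqrt3/2+o(1))\lambda_1$. Achieving any smaller constant is NP-hard, even on complete graphs with weights $\pm1$ in which every agent is promised to have a solution of cost at most $\varepsilon\lambda_1$. For coalitions of fixed size $k$, the threshold is $\sqrt{(2k+1)/(4k)}$. With unrestricted weights, it is NP-hard to tell whether the index is exactly optimal or too large by any given constant factor. It is then also NP-hard to name an agent whose cost is within a constant factor of the smallest.

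## 1. Introduction

Once a network is known to be controllable, the next question is the price of control. When the cheapest input solves a nonconvex problem, this question has two parts: whether a cheap input exists, and whether it can be found. This paper separates the two for social networks whose links are friendly or hostile.

Structural balance theory, which began with Heider [1], holds that such networks avoid triangles with an odd number of hostile links. Cartwright and Harary [2] showed that a complete network avoids them exactly when it consists of at most two mutually hostile factions. Kułakowski et al. [3] proposed continuous dynamics leading to balance. Marvel et al. [4] showed that under $\dot X=X^2$ the factions are generically given by the signs of the leading eigenvector of the initial state.

Summers and Shames [5] proved that any one agent can prescribe these signs by changing its own row and column. They posed the problem of minimizing the change, noted that it is nonconvex, and minimized an upper bound instead. The resulting cost is their Structural Balance Influence Index. Later work treats groups of influencers [6] and optimal control by a leader in a related model [7]. Hardness results are known for interventions in linear opinion dynamics [8] and for the exact computation of cone-constrained singular values [9]. We know of no earlier complexity result for the problem of [5].

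Here we find the exact limit on efficient improvement of the index, assuming $\mathrm P\ne\mathrm{NP}$. Suppose the levels lie in $[-1,1]$ and $\lambda_1\gg\sqrt n$. An agent can reduce the cost by the factor $\sqrt3/2$ by recruiting one arbitrary ally. No polynomial-time method guarantees a better factor, even when the optimum is an arbitrarily small constant fraction of the index. In particular, the optimum has no constant-factor approximation. The hard networks have $\lambda_1\ge n^{1-\varepsilon}$, and for a single agent we show that the obstruction disappears when $\lambda_1$ is proportional to $n$.

One ingredient, Lemma 3, is a variant of the known inapproximability of quadratic and norm maximization over polytopes [10, 11]. Its proof uses Håstad's theorem [12] and the standard device of tensor powers. Our contribution is the reduction to influence in signed graphs, which loses nothing in the leading constant, together with the matching rule.

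Section 2 recalls the model and defines the cost. Section 3 contains the results and proofs, Section 4 solves an example, and Section 5 concludes.

## 2. The Dynamical Model and the Cost of Influence

The symmetric matrix $X\in\mathbf R^{n\times n}$ holds the initial friendliness levels, with self-confidences on its diagonal. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_n$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ and $J$ for the all-ones vector and matrix. A *complete signed graph* has zero diagonal and all other entries $\pm1$.

The solution of $\dot X(t)=X(t)^2$ starting at $X$ is $X(I-tX)^{-1}$. If $\lambda_1$ is positive and simple, with unit eigenvector $v$, the normalized solution tends to $vv^T$ as $t\to1/\lambda_1$ [4]. We therefore say that a symmetric $\Delta$ *enforces* a target $s\in\{\pm1\}^n$ if the largest eigenvalue of $X+\Delta$ is positive and simple and has an eigenvector with sign pattern $s$. Conjugation by $\operatorname{diag}(s)$ reduces any target to $s=\mathbf 1$, called *harmony*. We use this target throughout.

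A perturbation is *available* to a coalition $S$ if $\Delta_{ij}=0$ whenever $i,j\notin S$. Its cost counts each changed level once:
$$\operatorname{cost}(\Delta)=\Big(\sum_{i\le j}\Delta_{ij}^2\Big)^{1/2}.$$
Thus $\operatorname{cost}(\Delta)\le\|\Delta\|_F\le\sqrt2\operatorname{cost}(\Delta)$. For one agent this is the cost used in [5]. Let $\mathrm{OPT}_S$ be the infimum of the cost over available enforcing perturbations, and write $\mathrm{OPT}_i$ when $S=\{i\}$.

For a single agent, placed first, write
$$X=\begin{bmatrix}a&b^T\\ b&B\end{bmatrix},\qquad \Delta=\begin{bmatrix}d&c^T\\ c&0\end{bmatrix},\qquad \lambda_*=\max\{\lambda_1(B),0\}.$$
The vector $(1,u)$ is an eigenvector of $X+\Delta$ with eigenvalue $\lambda$ exactly when
$$c=(\lambda I-B)u-b,\qquad d=\lambda-a-u^T(\lambda I-B)u. \tag{1}$$
Put $f(\lambda,u)=(\|c\|^2+d^2)^{1/2}$. Interlacing gives $\lambda_2(X+\Delta)\le\lambda_1(B)\le\lambda_1(X+\Delta)$. So enforcement requires $\lambda\ge\lambda_*$, and every pair with $\lambda>\lambda_*$ and $u>0$ enforces harmony. By continuity,
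$$\mathrm{OPT}_1=\inf\{f(\lambda,u):\ \lambda\ge\lambda_*,\ u\ge0\}. \tag{2}$$

The choice made in [5] is $\lambda=\lambda_1$ with $u$ small. We take their index in the limit $u\to0$.

**Theorem 1** ([5]). *If $\lambda_1>0$, every agent $i$ can enforce every target, and*
$$\mathrm{OPT}_i\le\mathrm{SBII}(i):=\|(\lambda_1I-X)e_i\|.$$

If the entries of $X$ also lie in $[-1,1]$, then $|\mathrm{SBII}(i)-\lambda_1|\le\sqrt n$.

## 3. Limits of Active Influence

### 3.1 Main Result: A Sharp Threshold

Define
$$\gamma_k=\sqrt{\frac{2k+1}{4k}},$$
which decreases from $\gamma_1=\sqrt3/2$ towards $1/\sqrt2$.

**Theorem 2.**

*(a) Let $X$ have entries in $[-1,1]$. For every coalition of size $1\le k<n$, one can compute in polynomial time an available enforcing perturbation of cost at most*
$$\gamma_k\max\{\lambda_1,0\}+12\sqrt{kn}.$$

*(b) Fix $\varepsilon>0$. There is a polynomial-time map from 3-CNF formulas $\varphi$ to complete signed graphs with $\lambda_1\ge n^{1-\varepsilon}$ such that:*

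- *if $\varphi$ is satisfiable, then $\mathrm{OPT}_i\le\varepsilon\lambda_1$ for every agent $i$;*
- *if $\varphi$ is unsatisfiable, then $\mathrm{OPT}_S\ge(\gamma_{|S|}-\varepsilon)\lambda_1$ for every nonempty coalition $S$.*

A proposed rational perturbation can be checked in polynomial time by exact computation with the roots of characteristic polynomials. So (b) also makes it NP-hard to *find* a perturbation of cost below $(\gamma_k-\varepsilon)\lambda_1$ under the promise of the first alternative.

The formulation in [5] adds the constraint $\lambda_1(X+\Delta)\ge\lambda_1(X)$. Theorem 2 holds with this constraint too, since the perturbations constructed in its proof satisfy it.

The proof needs three lemmas. The first explains the constant.

**Lemma 1.** *If $\Delta$ is available to a coalition $S$ of size $k$, then $\operatorname{cost}(\Delta)\ge\gamma_k\|\Delta\|$.*

*Proof.* Let $v$ be a unit vector and $p=\sum_{i\in S}v_i^2$. Regard $v^T\Delta v$ as a linear form in the available entries $\Delta_{ij}$, $i\le j$. Its squared coefficients sum to
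$$2p^2-\sum_{i\in S}v_i^4+4p(1-p)\le4p-\Big(2+\frac1k\Big)p^2\le\gamma_k^{-2}.$$
By Cauchy–Schwarz, $|v^T\Delta v|\le\operatorname{cost}(\Delta)/\gamma_k$. ∎

The second lemma turns a nonnegative approximate leading eigenvector into a cheap perturbation.

**Lemma 2.** *In the notation of (1), let $\lambda\ge\lambda_*$, $\sigma>0$ and $\lambda+\sigma\ge a$. Suppose a unit vector $y\ge0$ satisfies $\|(\lambda I-B)y\|\le\sigma$. Then for some $t\ge0$ with $t^2\le(\lambda+\sigma-a)/\sigma$,*
$$f(\lambda+\sigma,ty)\le\|b\|+2\sqrt{\sigma(\lambda+\sigma-a)}.$$

*Proof.* The vector $z=((\lambda+\sigma)I-B)y$ satisfies $y^Tz\ge\sigma$ and $\|z\|\le2\sigma$. Take $t^2=(\lambda+\sigma-a)/y^Tz$. Then (1) gives $d=0$ and $\|c\|\le\|b\|+2\sigma t$. ∎

The third lemma says that such vectors are hard to detect.

**Lemma 3.** *Fix an integer $K\ge2$. From a 3-CNF formula $\varphi$ one can compute in polynomial time a symmetric integer matrix $L\succeq J$ with $\dim\ker L\ge K^2$, and an integer $D\ge K$. Both $D$ and the entries of $L$ are polynomially bounded, and:*

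*(i) if $\varphi$ is satisfiable, some unit vector $y\ge0$ has $\|Ly\|\le D/K$;*

*(ii) otherwise, $\|Ly\|\ge D\|y\|$ for all $y\ge0$.*

*Proof.* **Encoding.** By [12], we can transform $\varphi$ in polynomial time into a formula with $m$ clauses of three literals each. It is satisfiable if $\varphi$ is, and otherwise no assignment satisfies more than $0.9m$ clauses.

Add the same new variable as a fourth literal to every clause. Call a clause *split* by an assignment if its four literals are not all equal. Negating all variables preserves splitting, and when the new variable is false, split means satisfied. So the largest number of split clauses equals the largest number of satisfied three-literal clauses.

Introduce a coordinate $y_{C\alpha}$ for each clause $C$ and each of the 14 nonconstant patterns $\alpha\in\{\pm1\}^4$ of literal values. Put
$$t_C=\sum_\alpha y_{C\alpha},\qquad \beta_{Cj}=\pm\sum_\alpha\alpha_jy_{C\alpha},$$
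with the minus sign when the $j$th literal of $C$ is negated. Let $A_0y$ list all differences $t_C-t_{C'}$, and all differences $\beta_{Cj}-\beta_{C'j'}$ between occurrences of the same variable. Set $A_1=100mA_0$.

Then $A_1\mathbf 1=0$. Since $A_1$ factors through $5m$ linear forms, $\dim\ker A_1\ge9m$. An assignment that splits all clauses gives a zero-one vector $y^*\in\ker A_1$ with $m$ ones.

**A constant gap.** Suppose $\varphi$ is unsatisfiable, and let $\theta=0.99/m$. We claim that
$$\|y\|^2\le\theta(\mathbf 1^Ty)^2+\|A_1y\|^2\qquad\text{for all }y\ge0. \tag{3}$$
Normalize so that $\mathbf 1^Ty=m$. If some entry of $A_0y$ exceeds $0.01$ in absolute value, then $\|A_1y\|\ge m\ge\|y\|$, and (3) holds.

Otherwise $|t_C-1|\le0.01$ for every $C$. Call $C$ *decided* if $y_{C\alpha}>2t_C/3$ for some $\alpha$. In that case $|\beta_{Cj}|>t_C/3>0.01$, and the sign of $\beta_{Cj}$ is the value that $\alpha$ gives to the $j$th variable. These signs agree across occurrences of a variable. One assignment therefore splits all decided clauses, so there are at most $0.9m$ of them.

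Every clause contributes at most $t_C^2$ to $\|y\|^2$, and an undecided clause contributes at most $2t_C^2/3$. Hence
$$\|y\|^2\le1.01^2\big(0.9+0.1\cdot\tfrac23\big)m<0.99m,$$
which proves (3).

**Amplification.** View a vector of length $(14m)^{r+1}$ as a $(14m)^r\times14m$ matrix $Y$, and define the linear map
$$A_{r+1}Y=(A_rY\mathbf 1,\ YA_1^T).$$
By induction, $\ker A_r$ contains $(\ker A_1)^{\otimes r}$. If $\varphi$ is unsatisfiable and $Y\ge0$, applying (3) to the rows gives $\|Y\|_F^2\le\theta\|Y\mathbf 1\|^2+\|YA_1^T\|_F^2$. Since $Y\mathbf 1\ge0$ and $\theta\le1$, induction yields
$$\|y\|^2\le\theta^r(\mathbf 1^Ty)^2+\|A_ry\|^2\qquad\text{for all }y\ge0. \tag{4}$$

Fix an even $r$ with $0.99^r\le1/(2K^2)$, and set
$$N=(14m)^r,\qquad D=K\sqrt{Nm^r},\qquad L=J+2D\,A_r^TA_r.$$
These are polynomially bounded because $r$ is constant. We have $L\mathbf 1=N\mathbf 1$ and $\dim\ker L\ge9^r-1\ge K^2$.

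For (i), take $y=m^{-r/2}(y^*)^{\otimes r}$. Then $\|Ly\|=\sqrt{Nm^r}=D/K$.

For (ii), let $y\ge0$ be a unit vector. If $\|A_ry\|^2\ge1/2$, then $\|Ly\|\ge y^TLy\ge D$. Otherwise (4) gives $(\mathbf 1^Ty)^2\ge K^2m^r$, so
$$\|Ly\|\ge\mathbf 1^TLy/\sqrt N=\sqrt N\,\mathbf 1^Ty\ge D.\qquad∎$$

*Proof of Theorem 2(a).* Choose any ally $j\notin S$. Let $\Pi$ be the coordinate projection onto $S\cup\{j\}$, and put
$$w=e_j+\sqrt2\sum_{i\in S}e_i,\qquad T=\frac{ww^T-\Pi}{2k},\qquad\lambda=\max\{\lambda_1,0\}+6\sqrt{kn}.$$
Since $T_{jj}=0$, the matrix $T$ is available to $S$. It satisfies $Tw=w$, $\lambda_2(T)\le0$ and
$$\operatorname{cost}(T)^2=\frac{k+4\binom k2+2k}{4k^2}=\gamma_k^2.$$

We now correct $\lambda T$ to obtain an exact positive eigenvector. Let $v=w+\eta\mathbf 1$, let $z$ be $v$ with its entries outside $S$ set to zero, and let $g=(\lambda I-X-\lambda T)v$. The matrix
$$E=\frac{zg^T+gz^T}{\|z\|^2}-\frac{g^Tv}{\|z\|^4}\,zz^T$$
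is available to $S$ and satisfies $Ev=g$.

At $\eta=0$ we have $\|g\|=\|Xw\|\le\sqrt{(k+1)n}\,\|w\|$ and $\|w\|^2\le\frac32\|z\|^2$. Therefore
$$\|E\|_F\le\big(\sqrt6+\tfrac32\big)\sqrt{2kn}<5.6\sqrt{kn}.$$
Choose an inverse-polynomial $\eta>0$ small enough that $\|E\|_F<6\sqrt{kn}$, and put $\Delta=\lambda T+E$. Then $(X+\Delta)v=\lambda v$ with $v>0$. As in [5], Weyl's inequality shows that this is the simple leading eigenpair:
$$\lambda_2(X+\Delta)\le\lambda_2(\lambda T)+\lambda_1+\|E\|<\lambda.$$
The cost is at most $\gamma_k\lambda+6\sqrt{kn}$, which is below the stated bound. The inequalities leave room to round $\sqrt2$ and $\lambda$ to rationals before forming $E$. ∎

*Proof of Theorem 2(b).* **The network.** Let $K$ and $\ell\ge8$ be large constants. Take the $N\times N$ matrix $L$ and the number $D$ from Lemma 3, and put $G=DI-L$. Let $h$ be the least power of two that is at least $N$, $K$ and every $|G_{\nu\nu'}|$. Let $\mathbb F$ be the field with $2h$ elements, and let $p=(2h)^\ell$.

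The agents are the pairs $(\nu,x)\in\{1,\dots,N\}\times\mathbb F^\ell$. They form $N$ groups of size $p$, so $n=Np$. Choose functions $\psi_{\nu\nu'}=\psi_{\nu'\nu}:\mathbb F\to\{\pm1\}$ equal to $1$ at exactly $h+G_{\nu\nu'}$ points. The level between distinct agents $(\nu,x)$ and $(\nu',x')$ is $\psi_{\nu\nu'}(x\cdot x')$. This defines a complete signed graph $X$ in polynomial time.

Put
$$\bar X=(G/h)\otimes J_p,\qquad\Lambda=pD/h,\qquad\xi=\Lambda/K.$$
The largest eigenvalue of $\bar X$ is $\Lambda$, with multiplicity at least $K^2$.

To compare $X$ with $\bar X$, expand $\psi_{\nu\nu'}$ in the additive characters $\chi$ of $\mathbb F$. Its mean is $G_{\nu\nu'}/h$, and its other coefficients have absolute value at most 1. For nontrivial $\chi$, the $\pm1$ matrix $(\chi(x\cdot x'))_{x,x'}$ has orthogonal rows, so its norm is $\sqrt p$. Apart from the zeroed diagonal, each of the $N^2$ blocks of $X-\bar X$ thus has norm at most $2h\sqrt p$. Since $\xi\ge p/h^2\ge16h^2\sqrt p$, we obtain
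$$\|X-\bar X\|\le2hN\sqrt p+1\le\xi,\qquad|\lambda_1-\Lambda|\le\xi,\qquad\sqrt n\le\xi. \tag{5}$$
Also $\lambda_1\ge\Lambda/2\ge(2h)^{\ell-1}$ and $n\le(2h)^{\ell+1}$. Hence $\lambda_1\ge n^{1-\varepsilon}$ when $\ell$ is large.

**The satisfiable case.** Take $y$ from Lemma 3(i). The unit vector $\hat y=y\otimes\mathbf 1/\sqrt p$ satisfies $\|(\Lambda I-\bar X)\hat y\|\le\xi$. By (5), $\|(\lambda_1I-X)\hat y\|\le3\xi$.

Place any agent $i$ first, and delete its entry from $\hat y$ to obtain $y'$. Then
$$\|(\lambda_1I-B)y'\|\le3\xi+\|b\|\le4\xi,\qquad\|y'\|^2\ge1-1/p.$$
Lemma 2, applied to $y'/\|y'\|$ with $\lambda=\lambda_1$, $\sigma=5\xi$ and $a=0$, gives
$$\mathrm{OPT}_i\le\xi+2\sqrt{5\xi(\Lambda+6\xi)}=O(\Lambda/\sqrt K).$$
This is less than $\varepsilon\lambda_1$ when $K$ is large.

**The unsatisfiable case.** Write a unit vector $v\ge0$ as $y\otimes\mathbf 1+v'$, where $y\ge0$ lists its group means. Then
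$$(\Lambda I-\bar X)v=(p/h)(Ly)\otimes\mathbf 1+\Lambda v'.$$
The two terms are orthogonal, so Lemma 3(ii) gives $\|(\Lambda I-\bar X)v\|\ge\Lambda$. It follows that
$$\|(\lambda I-\bar X)v\|\ge\min\{\lambda,\Lambda\}\qquad\text{for all }\lambda. \tag{6}$$
For $\lambda\ge\Lambda$ this uses $\Lambda I-\bar X\succeq0$, and for $\lambda<\Lambda$ it is the triangle inequality.

Let $\Delta$ be available to a coalition of size $k$ and enforce harmony, with leading eigenvalue $\lambda$ and unit eigenvector $v>0$. If $\|\Delta\|_F>2\Lambda$, its cost exceeds $\Lambda$.

Otherwise, take orthonormal leading eigenvectors $\phi_1,\dots,\phi_{K^2}$ of $\bar X$. Since $\sum_j(\phi_j^T\Delta\phi_j)^2\le\|\Delta\|_F^2\le4\Lambda^2$, one of them satisfies $|\phi_j^T\Delta\phi_j|\le2\xi$. Its Rayleigh quotient and (5) give $\lambda\ge\Lambda-3\xi$. By (5) and (6),
$$\|\Delta\|\ge\|\Delta v\|=\|(\lambda I-X)v\|\ge\Lambda-4\xi.$$

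Using Lemma 1, we have $\operatorname{cost}(\Delta)\ge\gamma_k(1-4/K)\Lambda$ in either case. For large $K$ this is at least $(\gamma_k-\varepsilon)\lambda_1$, uniformly in $k$. ∎

The value of $\gamma_k$ reflects the convention that each link is counted once. If the cost is $\|\Delta\|_F$ instead, the same proof gives (b) with $\gamma_{|S|}$ replaced by 1. In that norm the perturbation of [5] already attains the threshold, and larger coalitions do not lower it.

### 3.2 Optimizing the Influence When the Leading Eigenvalue Is Large

For a single agent, the bound $\lambda_1\ge n^{1-\varepsilon}$ in Theorem 2(b) cannot be strengthened to $\lambda_1=\Omega(n)$ unless $\mathrm P=\mathrm{NP}$. We show this by low-rank approximation and enumeration, a standard approach to dense problems [13].

**Theorem 3.** *Fix $\varepsilon>0$. For all sufficiently large $n$, given $X$ with entries in $[-1,1]$ and an agent $i$, one can compute in polynomial time an enforcing perturbation available to $i$ of cost at most $\mathrm{OPT}_i+\varepsilon n$.*

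*Proof.* We first bound the search region in (2). Since $f(\lambda_*,0)\le2n$, only pairs with $f\le2n$ matter. For these, $\lambda\le\|X+\Delta\|\le4n$ and $\|(\lambda I-B)u\|\le3n$.

Fix a large constant $R$. If $\|u\|>R$, apply Lemma 2 to $u/\|u\|$ with $\sigma=3n/R$. The new pair has $\lambda\le5n$ and $\|u\|^2\le2R$, and its cost is at most $\sqrt n+9n/\sqrt R$. So restricting (2) to $\lambda\le5n$ and $\|u\|\le R$ raises the infimum by at most this amount.

Next fix a small constant $\eta>0$. Let $P$ project onto the eigenvectors of $B$ whose eigenvalues exceed $\eta n$ in absolute value. Since $\|B\|_F\le n$, its rank is at most $\eta^{-2}$. Replacing $(a,b,B)$ by $(0,0,BP)$ in (1) changes $f$ by $O_R(\eta n+\sqrt n)$ on the restricted region. With $x=Pu$ and $\omega=\|u\|$, the modified value of $f^2$ is
$$\lambda^2\omega^2-2\lambda x^TBx+\|Bx\|^2+(\lambda-\lambda\omega^2+x^TBx)^2.$$
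After division by $n^2$, this is Lipschitz in $(\lambda/n,x,\omega)$ with a constant depending only on $R$.

Enumerate a grid of mesh $\eta$ for these triples, with $\lambda>\lambda_*$. The grid has constant size. For each triple, solve the convex problem of minimizing $\|u'\|$ subject to $u'\ge0$ and $\|Pu'-x\|\le2\eta$. Discard the triple if the problem is infeasible or its value exceeds $\omega$.

Some coordinate $j$ has $\|Pe_j\|\le1/(\eta\sqrt{n-1})$. Increase $u'_j$ until $\|u'\|=\omega$, which moves $Pu'$ by at most $\eta$ for large $n$. Then add $\eta/\sqrt n$ to every entry, so that $(\lambda,u')$ enforces harmony. Return the cheapest candidate.

Given any pair $(\lambda,u)$ in the restricted region, take a neighboring grid triple with $\|u\|+\eta\le\omega\le\|u\|+2\eta$. It is not discarded, and its candidate has parameters within $O(\eta)$ of $(\lambda/n,Pu,\|u\|)$. That candidate costs at most $f(\lambda,u)+O_R(\sqrt\eta\,n+\sqrt n)$. Choosing $R$ large and then $\eta$ small proves the bound. All numerical steps need only inverse-polynomial accuracy. ∎

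### 3.3 Consequences for Network Centrality

We now allow arbitrary symmetric rational matrices, including those with zero entries. In this class even the factor $\sqrt3/2$ is lost. Moreover, no efficiently computable centrality measure can be trusted to select a nearly cheapest agent.

**Theorem 4.** *Fix $0<\varepsilon<1$, and consider symmetric rational matrices with $\lambda_1>0$.*

*(a) It is NP-hard to distinguish $\mathrm{OPT}_1=\mathrm{SBII}(1)>0$ from $\mathrm{OPT}_1\le\varepsilon\,\mathrm{SBII}(1)$.*

*(b) It is NP-hard to find an agent $i$ with $\mathrm{OPT}_i\le\varepsilon^{-1}\min_j\mathrm{OPT}_j$.*

*Proof.* Both parts use the following estimate. Suppose that $a=0$, $b=0$ and $\lambda_1(B)=\mu>0$. Suppose also that $\|(\mu I-B)u\|\ge\kappa\|u\|$ for all $u\ge0$, where $\kappa>0$. For $\lambda\ge\mu$, equation (1) gives $\|c\|\ge\kappa\|u\|$, and so $d\ge\mu-\|c\|^2/\kappa$. Since $d^2\ge\kappa d-\kappa^2/4$,
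$$\mathrm{OPT}_1^2\ge\kappa\mu-\kappa^2/4. \tag{7}$$

(a) Take $L$ and $D$ from Lemma 3, and set $\mu=D/2$ and $X=\operatorname{diag}(0,\mu I-L)$. Then $\mathrm{SBII}(1)=\mu$. If $\varphi$ is unsatisfiable, (7) with $\kappa=2\mu$ and Theorem 1 give $\mathrm{OPT}_1=\mu$. If $\varphi$ is satisfiable, Lemma 2 with $\sigma=2\mu/K$ gives $\mathrm{OPT}_1\le4\mu/\sqrt K$. Take $K\ge16/\varepsilon^2$.

(b) Choose an integer $q>4/\varepsilon$ and apply Lemma 3 with $K=q^6$. Put $\mu=D/2$, $\rho=\mu/q^2\ge1$ and $p=D^2$, and define
$$L'=L\otimes\frac{J_p}{p}+p\,I\otimes\Big(I-\frac{J_p}{p}\Big),\qquad X=\mu I-\operatorname{diag}(\mu,\ \rho J_2,\ L').$$

Split $w\ge0$ into its group-constant part $\bar w\ge0$ and the orthogonal remainder $w'$. This decomposition shows that $L'$ inherits (i) and (ii) of Lemma 3. Because $L\succeq J$, it also shows that, for every coordinate $j$,
$$w^TL'w\ge\|\bar w\|^2+p\|w'\|^2\ge\max\{\|w\|^2,\ p\,w_j^2/2\}. \tag{8}$$
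The last step uses $w_j\le\|\bar w\|/\sqrt p+\|w'\|$.

Both $\rho J_2$ and $L'$ are positive semidefinite and singular. So deleting any one agent leaves the largest eigenvalue equal to $\mu$, and every single-agent enforcing perturbation has $\lambda\ge\mu$. We now bound each agent's cost.

*Agents 2 and 3.* Their index is $\sqrt2\rho$. By (1), either of them must raise their mutual link by at least $\rho$. Their optimal costs therefore lie in $[\rho,\sqrt2\rho]$.

*Agents $j\ge4$.* Let $v>0$ be the enforced eigenvector and $Q=v^T(\lambda I-X)v=v^T\Delta v$. By (8) and $\mu,\rho\ge1$, we have $Q\ge\|v\|^2$ and $Q\ge pv_j^2/2$. Hence
$$\sqrt{p/2}\;v_j\|v\|\le Q\le2\operatorname{cost}(\Delta)\,v_j\|v\|,$$
so $\mathrm{OPT}_j\ge\mu/\sqrt2\ge\rho$.

*Agent 1.* If $\varphi$ is satisfiable, then $\mathrm{OPT}_1\le4\mu/\sqrt K=4\rho/q$, as in (a). Otherwise (7) with $\kappa=\rho$ gives $\mathrm{OPT}_1\ge q\rho/\sqrt2$.

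Thus agent 1 is the only acceptable answer when $\varphi$ is satisfiable, and it is not acceptable otherwise. ∎

## 4. Illustrative Example

Consider a mediator who wishes to reconcile two hostile camps with $\mu=n-1$ members in total. The mediator starts with $a=0$ and $b=0$. The others have $B=ss^T$, where $s\in\{\pm1\}^\mu$ records their camps. The mediator's index is $\mu$, whatever the sizes of the camps. Put $M=\mu I-B$, so that $M^2=\mu M$.

Suppose first that the camps are equal. For $u\ge0$ we have $(s^Tu)^2\le\mu\|u\|^2/2$, and hence $u^TMu\ge\mu\|u\|^2/2$. Writing $\lambda=\mu+\tau$ with $\tau\ge0$, we get
$$\|c\|^2\ge\mu\,u^TMu+\tau\mu\|u\|^2=\mu\,u^Tc,\qquad d\ge\mu-\|c\|^2/\mu.$$
The inequality $d^2\ge\mu d-\mu^2/4$ now gives $f^2\ge3\mu^2/4$. Equality holds at $\lambda=\mu$ and $u=\mathbf 1/\sqrt{2\mu}$. Therefore
$$\mathrm{OPT}_1=\tfrac{\sqrt3}{2}\,\mathrm{SBII}(1).$$

Suppose instead that one camp is a lone dissenter. The nonnegative unit vector $y$ that is uniform on the other camp has $\|My\|=\sqrt\mu$. Lemma 2 gives $\mathrm{OPT}_1\le3\mu^{3/4}$, so the index overstates the cost by an unbounded factor.

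Here the expensive and cheap situations can be told apart by counting. Theorem 2 shows that, unless $\mathrm P=\mathrm{NP}$, no efficient test tells them apart on general complete signed graphs.

## 5. Conclusions

For levels in $[-1,1]$ and $\lambda_1\gg\sqrt n$, the Summers–Shames cost can be reduced by the factor $\sqrt3/2$, or by $\gamma_k$ for a coalition of fixed size $k$. Guaranteeing more is NP-hard, even when far cheaper perturbations exist. With unrestricted weights, it is NP-hard both to secure any fixed saving where one exists and to identify a nearly most influential agent.

These are worst-case results about a single instantaneous perturbation. They do not give the optimal constant for centered random networks, where $\lambda_1$ is of order $\sqrt n$. It would also be interesting to know whether the threshold changes when influence is spread over time or when friendliness is not mutual.

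## References

1. F. Heider, Attitudes and cognitive organization, *J. Psychol.* 21 (1946) 107–112.
2. D. Cartwright and F. Harary, Structural balance: a generalization of Heider's theory, *Psychol. Rev.* 63 (1956) 277–293.
3. K. Kułakowski, P. Gawroński and P. Gronek, The Heider balance: a continuous approach, *Int. J. Mod. Phys. C* 16 (2005) 707–716.
4. S. A. Marvel, J. Kleinberg, R. D. Kleinberg and S. H. Strogatz, Continuous-time model of structural balance, *PNAS* 108 (2011) 1771–1776.
5. T. H. Summers and I. Shames, Active influence in dynamical models of structural balance in social networks, *EPL* 103 (2013) 18001; arXiv:1306.5338.
6. I. Shames, T. H. Summers and M. Cantoni, Manipulating factions evolved in signed networks, *Proc. 21st Int. Symp. on Mathematical Theory of Networks and Systems* (2014).
7. S. Wongkaew, M. Caponigro, K. Kułakowski and A. Borzì, On the control of the Heider balance model, *Eur. Phys. J. Special Topics* 224 (2015) 3325–3342.
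8. D. Ristache, F. Spaeh and C. E. Tsourakakis, Countering election sway: strategic algorithms in Friedkin–Johnsen dynamics, arXiv:2502.01874.
9. G. Barbarino, N. Gillis and D. Sossa, Computing cone-constrained singular values of matrices, arXiv:2504.04069.
10. M. Bellare and P. Rogaway, The complexity of approximating a nonlinear program, *Math. Program.* 69 (1995) 429–441.
11. A. Brieden, Geometric optimization problems likely not contained in APX, *Discrete Comput. Geom.* 28 (2002) 201–209.
12. J. Håstad, Some optimal inapproximability results, *J. ACM* 48 (2001) 798–859.
13. A. Frieze and R. Kannan, Quick approximation to matrices and applications, *Combinatorica* 19 (1999) 175–220.
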